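\documentclass[conference,10pt,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{objective}{Objective}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Convergence Proof for Deadband PI Voltage Control of Multi-Terminal HVDC Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each terminal of a multi-terminal high-voltage direct current (MTDC) grid has a voltage range in which it can operate safely. For a grid with resistive lines and constant current loads, Andreasson and Li showed that a decentralized PI controller with deadband and positive gains brings the voltages into this range, provided that all terminals have the same range. In this paper we give a shorter, self-contained proof. We differentiate the closed loop and show that one quadratic form in the time derivative of the state decays exponentially. The proof needs no reference equilibrium, no case analysis over the lines and no invariance principle. For the same model it also gives more: the ranges may differ between terminals, and every solution converges to a single equilibrium, with a guaranteed exponential rate that is independent of the loads and the ranges.
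\end{abstract}

\section{Introduction}
High-voltage direct current (HVDC) lines carry power over long distances, and joining several of them produces a multi-terminal (MTDC) grid. A change of load in such a grid moves the voltages of all terminals, and the converters must return them to a range that the equipment tolerates. The voltages move quickly, so it is desirable that each converter acts on its own measurement alone.

Andreasson and Li \cite{AL} compared three controllers of this kind. Droop control can leave the voltages out of range when the load is large. PI control removes the error, but forces each terminal to cover its own load. They therefore proposed a PI controller whose integrator runs only while the local voltage is out of range. Their main result \cite[Theorem~6]{AL} is that this controller brings the voltages into range for every constant load, if all terminals have the same voltage bounds. Their proof, the only earlier one that we know of, centers the state at an equilibrium and differentiates a piecewise quadratic Lyapunov function. The derivative is split into a sum over the lines, and each term is signed by cases, using the uniformity of the bounds. The derivative is only semidefinite, so an invariance argument, left implicit there, is needed to conclude that the voltages approach the range. Since the range contains a continuum of equilibrium voltages, the existence of a limit takes a further step.

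In this paper we avoid these steps by estimating the velocity of the state instead of its position. The velocity obeys the same two-line Lyapunov estimate with the deadband as without it. It therefore decays exponentially, and the theorem follows by integration. The argument works for all positive gains and constant loads, and does not require the voltage bounds to be uniform.

The tools are classical. Taking a quadratic form in the velocity is Krasovskii's method; see \cite{KKS}, and \cite{CKS} for its use in DC networks. After differentiation, the closed loop is a heavy-ball equation with a convex potential and matrix damping, a type of equation whose convergence is studied in \cite{Alvarez,BC}. Adding a small product of gradient and velocity to the energy of such an equation is a device of Haraux and Jendoubi \cite{HJ}; see also \cite{BBJ}. The computations closest to ours are in \cite{PS,AGV}, where this device gives exponential rates for scalar damping under the Polyak--\L{}ojasiewicz condition. The squared distance to an interval, which is the potential at each terminal here, is listed in \cite{AGV} as an example satisfying that condition. Our contribution is to observe that the deadband loop has this structure, and to obtain from it a short proof. None of the cited results is used in the proof.

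Section~\ref{sec:model} recalls the model and the control objective. Section~\ref{sec:deadband} contains the controller, the theorem and its proof. Section~\ref{sec:example} works out a two-terminal example, and Section~\ref{sec:discussion} concludes.

\section{Model and problem setup}
\label{sec:model}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $[s]^+=\max(s,0)$. Terminal quantities such as $V_i$ are stacked into column vectors such as $V$. Capacitances and gains are collected in diagonal matrices, for example $C=\diag(C_1,\dots,C_n)$.

\subsection{Model}
We use the model of \cite{AL}. The terminals $\mathcal{V}=\{1,\dots,n\}$ are joined by a set $\mathcal{E}$ of undirected lines. Terminal $i$ has capacitance $C_i>0$, and line $(i,j)$ has resistance $R_{ij}>0$. The terminal voltages satisfy
\begin{equation}
C\dot V=-\mathcal{L}_R V+I^{\text{inj}}+u,
\label{eq:plant}
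\end{equation}
where $I^{\text{inj}}$ is a constant uncontrolled current (the load) and $u$ is the controlled current. The matrix $\mathcal{L}_R$ is the Laplacian with weights $1/R_{ij}$. It is symmetric and positive semidefinite, since
\[
y^T\mathcal{L}_R y=\sum_{(i,j)\in\mathcal{E}}\frac{(y_i-y_j)^2}{R_{ij}}.
\]
We need nothing else about the network. Each terminal has voltage bounds $\underline V_i\le\overline V_i$, and the goal is the following.

\begin{objective}
\label{obj:range}
For every constant $I^{\text{inj}}$, every initial state and every $i\in\mathcal{V}$, the limit of $V_i(t)$ as $t\to\infty$ exists and lies in $[\underline V_i,\overline V_i]$.
\end{objective}

\section{Decentralized PI control with deadband}
\label{sec:deadband}
The controller of \cite{AL} is
\begin{subequations}
\label{eq:controller}
\begin{align}
u_i&=-K_i^P(V_i-V_i^{\text{nom}})-K_i^I z_i,\\
\dot z_i&=d_i(V_i):=[V_i-\overline V_i]^+-[\underline V_i-V_i]^+,
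\end{align}
\end{subequations}
with gains $K_i^P,K_i^I>0$ and constant nominal voltages $V_i^{\text{nom}}$. The function $d_i$ is $1$-Lipschitz, vanishes exactly on $[\underline V_i,\overline V_i]$, and has slope one outside this interval.

Put $A=\mathcal{L}_R+K^P$, which is symmetric and positive definite, and abbreviate $K=K^I$. Then \eqref{eq:plant} and \eqref{eq:controller} give
\begin{subequations}
\label{eq:cl}
\begin{align}
C\dot V&=-AV-Kz+K^PV^{\text{nom}}+I^{\text{inj}},\label{eq:cl_a}\\
\dot z&=d(V).\label{eq:cl_b}
\end{align}
\end{subequations}
The right-hand side is globally Lipschitz. Hence each initial state determines a unique continuously differentiable solution $x=(V,z)$ on $[0,\infty)$.

\begin{theorem}
\label{th:main}
For all positive gains and all bounds $\underline V_i\le\overline V_i$, uniform or not, the closed loop \eqref{eq:cl} meets Objective~\ref{obj:range}. Moreover, there are $M,\lambda>0$, depending only on $C$, $A$ and $K$, such that every solution converges to an equilibrium $x^*$ with
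\begin{equation}
\|x(t)-x^*\|\le M\exp(-\lambda t)\,\|\dot x(0)\|,\quad t\ge0.
\label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
Let $v=\dot V$ and $e=\dot z=d(V)$. Differentiating \eqref{eq:cl_a} gives
\begin{equation}
C\dot v=-Av-Ke.
\label{eq:velocity}
\end{equation}
Since $d_i$ is $1$-Lipschitz, $e_i$ is locally Lipschitz in $t$ and $|\dot e_i|\le|v_i|$ almost everywhere. Also $\dot e_i=v_i$ whenever $e_i\ne0$. As $K$ and $C$ are positive diagonal matrices, for almost all $t$ we have
\begin{equation}
e^TK\dot e=e^TKv,\qquad \dot e^TCv\le v^TCv.
\label{eq:deadband}
\end{equation}

For $\varepsilon>0$ let
\[
W=v^TCv+e^TKe+2\varepsilon\,e^TCv.
\]
By \eqref{eq:velocity}, \eqref{eq:deadband} and Young's inequality $-2e^TAv\le e^TKe+v^TAK^{-1}Av$, for almost all $t$,
\begin{align}
\dot W&=-2v^TAv+2\varepsilon\big(\dot e^TCv-e^TAv-e^TKe\big)\nonumber\\
&\le-v^T\big(2A-2\varepsilon C-\varepsilon AK^{-1}A\big)v-\varepsilon\,e^TKe.
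\label{eq:decay}
\end{align}
Since $C$, $K$ and $A$ are positive definite, we can fix $\varepsilon>0$ so small that the quadratic form $W$ in $(v,e)$ and the matrix in parentheses in \eqref{eq:decay} are both positive definite. The last line of \eqref{eq:decay} is then a negative definite quadratic form in $(v,e)$, so it is at most $-2\lambda W$ for some $\lambda>0$.

Thus the locally Lipschitz function $\exp(2\lambda t)W$ is nonincreasing. Since $\dot x=(v,e)$, this gives
\[
\|\dot x(t)\|\le c\exp(-\lambda t)\,\|\dot x(0)\|,
\]
where $c$, like $\varepsilon$ and $\lambda$, depends only on $C$, $A$ and $K$. So $\dot x$ is integrable, $x$ has a limit $x^*=(V^*,z^*)$, and integration over $[t,\infty)$ gives \eqref{eq:rate} with $M=c/\lambda$. Letting $t\to\infty$ in \eqref{eq:cl} shows that $x^*$ is an equilibrium. In particular $d(V^*)=0$, that is, $V_i^*\in[\underline V_i,\overline V_i]$ for all $i$.
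\end{proof}

\begin{remark}
Theorem~6 of \cite{AL} is the first assertion of Theorem~\ref{th:main} in the case where all terminals share one range and one nominal voltage inside it. The nominal voltages play no part above, because they disappear together with the loads in \eqref{eq:velocity}. The case $\underline V_i=V_i^{\text{nom}}=\overline V_i$, which is ordinary PI control, is included.
\end{remark}

\section{Example}
\label{sec:example}
The following example shows that the Lyapunov function of \cite{AL} does not extend to unequal ranges. Take two terminals joined by one line, with $R_{12}=C_i=K_i^P=K_i^I=1$ and $I^{\text{inj}}=0$. Measure voltages from their common nominal value, so that $V^{\text{nom}}=0$, and let the ranges be $[-1,1]$ and $[-6,6]$. Then
\[
A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}.
\]
The function used in \cite{AL} becomes $W_0=\frac12\|e\|^2+\frac12\|z\|^2$, and $\dot W_0=-e^TAV$. At $V=[2,5]^T$ we have $e=[1,0]^T$ and $\dot W_0=1$, so $W_0$ increases.

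In the proof of Theorem~\ref{th:main} we may take $\varepsilon=\frac12$. Then $W=\|v\|^2+\|e\|^2+e^Tv$, and \eqref{eq:decay} gives
\[
\dot W\le-\tfrac12\big(\|v\|^2+\|e\|^2\big)\le-\tfrac13W
\]
for these ranges and for any others.

\section{Discussion and conclusions}
\label{sec:discussion}
We have given a short proof that deadband PI control with positive gains drives the voltages of a resistive MTDC grid with constant current loads to limits inside their operating ranges. The network enters only through the positive definiteness of $A$, and the decay estimate uses the deadband only through \eqref{eq:deadband}. Every voltage vector within the bounds belongs to an equilibrium of \eqref{eq:cl}, and in velocity coordinates all these equilibria become the single point $(v,e)=0$. This is why one strictly decreasing quadratic form suffices, and why unequal ranges and the exponential rate need no additional argument. The result is asymptotic: it does not keep the voltages in range during transients, and it makes no claim about how the limiting currents are shared.

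\begin{thebibliography}{9}

\bibitem{AL}
M.~Andreasson and N.~Li, ``Dynamical decentralized voltage control of multi-terminal HVDC grids,'' arXiv:1512.03838, 2015.

\bibitem{KKS}
Y.~Kawano, K.~C. Kosaraju, and J.~M.~A. Scherpen, ``Krasovskii and shifted passivity based control,'' arXiv:1907.07420, 2019.

\bibitem{CKS}
M.~Cucuzzella, K.~C. Kosaraju, and J.~M.~A. Scherpen, ``Voltage control of DC networks: robustness for unknown ZIP-loads,'' arXiv:1907.09973, 2019.

\bibitem{Alvarez}
F.~Alvarez, ``On the minimizing property of a second order dissipative system in Hilbert spaces,'' \emph{SIAM Journal on Control and Optimization}, vol.~38, no.~4, pp.~1102--1119, 2000.

\bibitem{BC}
R.~I. Bo\c{t} and E.~R. Csetnek, ``Approaching monotone inclusion problems via second order dynamical systems with linear and anisotropic damping,'' preprint, University of Vienna, 2016.

\bibitem{HJ}
A.~Haraux and M.~A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' \emph{Journal of Differential Equations}, vol.~144, no.~2, pp.~313--320, 1998.

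\bibitem{BBJ}
P.~B\'egout, J.~Bolte, and M.~A. Jendoubi, ``On damped second-order gradient systems,'' arXiv:1411.8005, 2014.

\bibitem{PS}
B.~Polyak and P.~Shcherbakov, ``Lyapunov functions: an optimization theory perspective,'' \emph{IFAC-PapersOnLine}, vol.~50, no.~1, pp.~7456--7461, 2017.

\bibitem{AGV}
V.~Apidopoulos, N.~Ginatta, and S.~Villa, ``Convergence rates for the heavy-ball continuous dynamics for non-convex optimization, under Polyak--\L{}ojasiewicz condition,'' \emph{Journal of Global Optimization}, 2022, arXiv:2107.10123.

\end{thebibliography}

\end{document}
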